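# On the Minimax Risk of Learning $r$-Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set is $r$-convex if its complement is a union of open balls of radius $r$. This is a standard assumption for learning the support of a distribution from positive examples. The known optimal rates, however, also require the complement to be $r$-convex, which forces the boundary to be smooth. We determine the minimax risk without this second assumption. For $r$-convex sets that fill a constant fraction of the unit ball of $\mathbb R^d$, it is of order $\min\{1,(nr^d)^{-2/(d+1)}\}$. The upper and lower bounds match up to absolute constants for all $n$, $d\ge2$ and $r\le1$. We also show that the usual estimator, the $r$-convex hull, has worst-case risk of order $\min\{1,d\,(nr^d)^{-2/(d+1)}\}$. It is thus rate-optimal in every fixed dimension, but needs $\Theta(d)^{(d+1)/2}$ times more samples than necessary. Our main tool is a sharp bound on the metric entropy of arbitrary unions of balls of a given radius.

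## 1 Introduction

A basic task in unsupervised learning is to find the region occupied by a distribution. An estimate of this region acts as a novelty detector, which raises an alarm when a new point falls outside it (Devroye and Wise, 1980). Uniform guarantees require an assumption on the shape of the region. Convexity is often too strong, since it excludes holes and multiple clusters. A common relaxation replaces separating halfspaces with balls of radius $r$, and the resulting sets are called *$r$-convex* (Perkal, 1956). The associated estimator is the *$r$-convex hull* of the sample, also known as the $\alpha$-hull (Edelsbrunner et al., 1983).

The theory of this estimator is well developed when a ball of radius $r$ rolls freely on *both* sides of the boundary. The error in volume is then of order $n^{-2/(d+1)}$, which is optimal (Rodríguez-Casal, 2007; Pateiro-López, 2008). But the two-sided condition rules out every corner, and even a cube fails it. For the one-sided condition, Cuevas et al. (2012) proved consistency results. To our knowledge, the available rates need further assumptions and have the slower exponent $1/d$.

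How many samples are needed to learn a set that is only known to be $r$-convex? This is the question that we answer.

The first obstacle is that such sets can be very irregular. They may have cusps and infinitely many components, and every closed subset of a hyperplane is $r$-convex. Arguments that compare the boundary with a tangent ball inside the set do not apply.

The second obstacle is the dimension. When the rate is $n^{-2/(d+1)}$, a factor $K$ in the risk is a factor $K^{(d+1)/2}$ in the sample size. A bound with an unspecified constant $C_d$ therefore cannot tell whether $2^{O(d)}$ samples suffice or $d^{\Omega(d)}$ are needed. We show that the first holds for the best estimator and the second for the hull.

Section 2 reviews related work and Section 3 defines the problem. Section 4 states our results and proves the minimax and entropy bounds from five lemmas. Section 5 analyzes the hull, and Section 6 treats a weaker shape condition and noisy data. The five lemmas are proved in Appendices A–D.

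## 2 Related Work

Mammen and Tsybakov (1995) obtained minimax rates for sets with smooth boundaries. Walther (1997) introduced two-sided rolling conditions for level set estimation. Under such conditions, Rodríguez-Casal (2007) proved the rate $(\log n/n)^{2/(d+1)}$ for the hull, and Pateiro-López (2008) removed the logarithm in expectation. Later work on volume estimation (Arias-Castro et al., 2019) and on choosing $r$ from data (Rodríguez-Casal and Saavedra-Nieves, 2019) also assumes rolling on both sides. These works treat $d$ as fixed.

Convex sets have metric entropy of order $\epsilon^{-(d-1)/2}$ (Dudley, 1974; Bronshtein, 1976) and minimax rate $n^{-2/(d+1)}$; see Brunel (2018) for a survey. Kur et al. (2019) proved a lower bound $cn^{-2/(d+1)}$ for convex supports with an absolute constant $c$. Our lower bound adapts their idea of using many overlapping caps. Ludwig et al. (2006) showed that polytopes in arbitrary position approximate a ball better than inscribed ones, by a factor of order $d$. Our result on the hull is a statistical counterpart of that gap.

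Complements of $r$-convex sets are known as *parallel sets*. Their volume growth was studied by Kneser (1951) and Stachó (1976), and our Lemma 1 is a local form of Kneser's argument. Jog (2020) and Nayar (2021) bounded their surface area, and Jog derived learning guarantees under Gaussian measure using the method of Klivans et al. (2008). Surface area alone cannot give the exponent $2/(d+1)$, since sets with Lipschitz boundary already have minimax rate $n^{-1/d}$. We use the smoothing inequality behind that method (Ledoux, 1994) twice, first for a gradient and then for a function.

## 3 Problem Setup

Throughout, $d\ge2$ and $0<r\le1$. We write $B$ for the closed Euclidean unit ball and $U(z,s)$ for the open ball with center $z$ and radius $s$. The measure $\mu$ is Lebesgue measure normalized so that $\mu(B)=1$, and "volume" refers to $\mu$. The letters $c,C$ denote positive **absolute** constants, which may change from line to line.

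**Definition 1.** A set $S\subset\mathbb R^d$ is *$r$-convex* if its complement is a union of open balls of radius $r$. Let $\mathcal C_r$ be the family of $r$-convex subsets of $B$, and let $\mathcal S_r=\{S\in\mathcal C_r:\mu(S)\ge1/4\}$.

For a bounded set $T$, define
$$Z(T)=\{z:U(z,r)\cap T=\emptyset\},\qquad g_T(x)=\operatorname{dist}(x,Z(T)).$$
Then $\{g_T\ge r\}$ is the smallest $r$-convex set containing $T$. In particular, $S=\{g_S\ge r\}$ for $S\in\mathcal C_r$. When $T=\{X_1,\dots,X_n\}$, this set is the $r$-convex hull $H_n$.

The learner knows $r$ and observes independent points $X_1,\dots,X_n$, uniform on an unknown $S\in\mathcal S_r$. The minimax risk is
$$M_n=\inf_{\hat S}\sup_{S\in\mathcal S_r}\mathbb E\,\mu(\hat S\triangle S).$$
We write $N(\epsilon)$ for the smallest size of an $\epsilon$-net of $\mathcal C_r$ in the distance $\mu(S\triangle S')$. Finally, set
$$\epsilon_n=\min\{1,(nr^d)^{-2/(d+1)}\}.$$

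## 4 Main Results

Our first theorem determines the minimax risk.

**Theorem 1.** *For all $n\ge1$, $d\ge2$ and $0<r\le1$,*
$$c\,\epsilon_n\le M_n\le C\,\epsilon_n .$$

Thus the number of samples needed for a small error $\epsilon$ is $r^{-d}(\Theta(1)/\epsilon)^{(d+1)/2}$. The second theorem determines the worst-case risk of the hull. Its first part bounds the false alarm probability with no assumption on the shape of the support.

**Theorem 2.** *If $X_1,\dots,X_{n+1}$ are i.i.d. with a $\mu$-density on $B$ bounded by $\Lambda$, then*
$$\mathbb P(X_{n+1}\notin H_n)\le24\,d\,\Lambda\,(\Lambda nr^d)^{-2/(d+1)}.\tag{1}$$
*Moreover,*
$$c\min\{1,d\epsilon_n\}\le\sup_{S\in\mathcal S_r}\mathbb E\,\mu(H_n\triangle S)\le\min\{1,24\,d\epsilon_n\}.\tag{2}$$

The hull therefore needs $r^{-d}(\Theta(d)/\epsilon)^{(d+1)/2}$ samples. The better estimator in Theorem 1 searches over a net, whose size is given by our third theorem. We do not claim that this search is computationally efficient.

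**Theorem 3.** *For $0<\epsilon\le1$, $\log N(\epsilon)\le r^{-d}(C/\epsilon)^{(d-1)/2}$. For $0<\epsilon\le c$, $\log N(\epsilon)\ge r^{-d}(c/\epsilon)^{(d-1)/2}$.*

### 4.1 Proof strategy

The entropy bound is the main step. We obtain it as follows:

1. Show that a difference between two $r$-convex sets is visible at all nearby levels of their distance functions.
2. Turn the distance function into a smooth function whose Hessian is small on average.
3. Encode that function near one well-chosen level.

The first step rests on the following inequality.

**Lemma 1.** *Let $g$ be the distance to a nonempty set $A\subset\mathbb R^d$, let $0<s<b$, and let $E\subset\{g<b\}$ be measurable. Then*
$$\mu\{x:g(x)<s,\ \operatorname{dist}(x,E)<b-s\}\ge(s/b)^d\mu(E).$$

The factor $(s/b)^d$ is bounded below when $b-s$ is of order $b/d$. This suggests the notation
$$a=r/d,\qquad B^+=(1+1/d)B.$$
For a closed interval $J$ of length $|J|$, let $[y]_J$ be the point of $J$ nearest to $y$. We write $\|\cdot\|_F$ for the Frobenius norm.

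**Lemma 2.** *There are an absolute constant $K$ and a closed interval $I$ of length $a/2$ with the following property. For each $0<\eta\le r/16$, one can assign to every $S\in\mathcal C_r$ a smooth function $F=F_S$ on $\mathbb R^d$ satisfying*
$$0\le F\le2a,\qquad\|\nabla F\|\le K,\qquad\int\|\nabla^2F\|_F\,d\mu\le K/a,\tag{3}$$
*so that for all $S,S'\in\mathcal C_r$ and all closed intervals $J\subset I$,*
$$|J|\,\mu(S\triangle S')\le2\int_{B^+}\big|[F_S]_J-[F_{S'}]_J\big|\,d\mu+11\eta.\tag{4}$$

Since (4) holds for every $J$, we may choose an interval near which the Hessian has little mass. This is how the proof avoids the irregularities of $\partial S$.

**Lemma 3.** *Let $\delta=2^{-k}$ for an integer $k\ge0$. The smooth functions satisfying (3) can be divided into at most $\exp(C^dr^{-d}\delta^{-(d-1)})$ classes with the following property. Each class has a closed interval $J\subset I$ with $|J|\ge\delta a/4$ such that any two of its members satisfy*
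$$\int_{B^+}\big|[F]_J-[F']_J\big|\,d\mu\le C\delta^2|J|.$$

The lower bounds use sets that can be altered in many places by removing a ball of very small mass.

**Lemma 4.** *Let $0<t\le1/20$ and $w=r^d(4t)^{(d+1)/2}$.*

*(a) There are $S_0\in\mathcal S_r$ and open $r$-balls $D_1,\dots,D_m$ such that $\mu(S_0\cap D_j)\le w$ for all $j$, $\mu(S_0\setminus\bigcup_jD_j)\ge1/4$, and the points of $S_0$ lying in exactly one $D_j$ have volume at least $ct$.*

*(b) There are $S_1\in\mathcal S_r$ and a subset of $S_1$ of volume at least $c\min\{1,dt\}$, each point of which lies in an open $r$-ball $D$ with $\mu(S_1\cap D)\le w$.*

The last lemma is a standard bound for excess mass maximization (Polonik, 1995) over a finite family. Here $P_n$ is the empirical measure.

**Lemma 5.** *Let $0<\kappa\le\lambda\le\Lambda$. Suppose the sample has a $\mu$-density $f\le\Lambda$ on $B$, with $f\ge\lambda+\kappa$ on a set $S\subset B$ and $f\le\lambda-\kappa$ on $B\setminus S$. Let $\hat S$ maximize $P_n(G)-\lambda\mu(G)$ over a finite family $\mathcal N$ of measurable subsets of $B$. Then*
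$$\mathbb E\,\mu(\hat S\triangle S)\le\frac{3\Lambda}{\kappa}\min_{G\in\mathcal N}\mu(G\triangle S)+\frac{C\Lambda}{\kappa^2}\cdot\frac{1+\log|\mathcal N|}{n}.$$

### 4.2 Formal Proof of Theorems 1 and 3

**Upper bound in Theorem 3.** Let $\delta=2^{-k}$ and apply Lemma 2 with $\eta=\delta^3a/16$. Suppose $F_S$ and $F_{S'}$ lie in the same class of Lemma 3. Since $11\eta\le4\delta^2|J|$, inequality (4) gives $\mu(S\triangle S')\le C_1\delta^2$ for an absolute constant $C_1\ge1$.

Take the largest such $\delta$ with $C_1\delta^2\le\epsilon$, and keep one set from each class that contains some $F_S$. These sets form an $\epsilon$-net. The bound follows because $\delta^2\ge\epsilon/(4C_1)$ and $C^d\le(C^4)^{(d-1)/2}$ for $C\ge1$ and $d\ge2$.

**Upper bound in Theorem 1.** The uniform density on $S\in\mathcal S_r$ satisfies the hypotheses of Lemma 5 with $\Lambda=4$ and $\lambda=\kappa=1/2$. Hence, for every $\epsilon>0$,
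$$M_n\le C\Big(\epsilon+\frac{1+\log N(\epsilon)}n\Big).\tag{5}$$
Let $C_2\ge1$ be the constant in the entropy bound, and set $\epsilon=C_2\epsilon_n$. If $\epsilon\ge1$, the claim is trivial. Otherwise $\log N(\epsilon)\le r^{-d}\epsilon_n^{-(d-1)/2}=n\epsilon_n$, and $n\epsilon_n\ge1$. Thus $M_n\le C\epsilon_n$.

**Lower bound in Theorem 1.** We use Assouad's method. Apply Lemma 4(a) with $t=\epsilon_n/20$, so that
$$w\le5^{-(d+1)/2}/n\le1/(8n).\tag{6}$$
For $\omega\in\{0,1\}^m$, the set $S_\omega=S_0\setminus\bigcup_{j:\omega_j=1}D_j$ belongs to $\mathcal S_r$. Changing one coordinate of $\omega$ gives two nested sets whose volumes differ by at most $w$. The laws of the two samples are therefore within total variation distance $4nw\le1/2$.

Let $\omega$ be uniformly random, and let $x\in S_0$ lie in $D_j$ and in no other $D_i$. Then $x\in S_\omega$ exactly when $\omega_j=0$. Any estimator therefore misclassifies $x$ with probability at least $1/4$. Integrating over these points gives $M_n\ge c\epsilon_n$.

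**Lower bound in Theorem 3.** Let $C_3$ be a large constant, let $\epsilon\le1/C_3$, and put $n=\lfloor r^{-d}(C_3\epsilon)^{-(d+1)/2}\rfloor\ge1$. Then $M_n\ge c\epsilon_n\ge cC_3\epsilon$. For $C_3$ large enough, (5) forces
$$1+\log N(\epsilon)\ge n\epsilon\ge\frac{r^{-d}(C_3\epsilon)^{-(d-1)/2}}{2C_3}.$$
The right side exceeds $2$ when $\epsilon$ is below an absolute constant, and the claim follows. ∎

## 5 The Risk of the $r$-Convex Hull

We split the points outside the hull into two groups. Those that are only barely covered by empty balls occupy little volume. The others are controlled by a leave-one-out argument, as in Efron (1965), and a deterministic count. The lenses in this count are the regions of Macbeath (1952), placed halfway between a sample point and the center of an empty ball.

**Lemma 6.** *Let $x_1,\dots,x_N\in B$ and $0<t<1/2$. Call $i$ exposed if some $z_i$ satisfies $\|x_i-z_i\|<(1-t)r$ and $\|x_j-z_i\|\ge r$ for all $j\ne i$. At most $2d\,3^dr^{-d}t^{-(d-1)/2}$ indices are exposed.*

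*Proof.* For exposed $i$, let
$$W_i=\big(U(z_i,r/2)\cap U(x_i,r/2)\big)\setminus U(x_i,r/2-rt).$$
Points of $W_i$ are at distance more than $r/2$ from every $x_j$ with $j\ne i$. So the $W_i$ are disjoint and lie in $\{r/2-rt\le g<r/2\}$, where $g$ is the distance to $\{x_1,\dots,x_N\}$. By Lemma 1 with $E=\{g<r/2\}\subset\frac32B$, this shell has volume at most $2dt(3/2)^d$.

Let $V(s)$ be the volume of the intersection of two balls of radius $r/2$ whose centers are $s$ apart. A chord of length $\ell$ parallel to the line of centers contributes $(\ell-s)_+$, so $V$ is convex on $[0,\infty)$. Also $V(r)=0$.

Put $s=\|x_i-z_i\|<r-rt$. The ball $U(x_i,r/2-rt)$ lies in a ball of radius $r/2$ whose center is at distance $s+rt$ from $z_i$. By convexity,
$$\mu(W_i)\ge V(s)-V(s+rt)\ge V(r-rt).$$
The intersection of two closed unit balls with centers $2(1-t)$ apart contains an ellipsoid with semi-axes $t,\sqrt t,\dots,\sqrt t$. Indeed, $1-(1-t+tu)^2\ge t(1-u^2)$ for $u\in[0,1]$. Hence $V(r-rt)\ge(r/2)^dt^{(d+1)/2}$. Dividing the volume of the shell by this number proves the lemma. ∎

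*Proof of Theorem 2.* Let $t=9(\Lambda nr^d)^{-2/(d+1)}$. Since $\Lambda\ge1$, (1) is trivial if $t\ge1/2$, so assume $t<1/2$. Put $g=g_{\{X_1,\dots,X_n\}}$. Then $X_{n+1}\notin H_n$ means $g(X_{n+1})<r$.

Apply Lemma 1 to $E=\{g<r\}\cap(1-rt)B$. It gives
$$\mu(B\cap\{g<(1-t)r\})\ge\mu(E)-dt,$$
while $\mu(B\cap\{g<r\})\le\mu(E)+drt$. Conditioning on $X_1,\dots,X_n$, we get
$$\mathbb P\big((1-t)r\le g(X_{n+1})<r\big)\le2d\Lambda t.$$
If $g(X_{n+1})<(1-t)r$, then the index $n+1$ is exposed among the $n+1$ points. By exchangeability and Lemma 6, this has probability at most
$$\frac{2d\,3^dr^{-d}t^{-(d-1)/2}}{n}=\frac23d\Lambda t.$$
The sum of the two bounds is (1). For the uniform distribution on $S$ we have $H_n\subset S$ and $\Lambda=1/\mu(S)$. Multiplying (1) by $\mu(S)$ gives the upper bound in (2).

For the lower bound, take $S_1$ from Lemma 4(b) with $t=\epsilon_n/20$. By (6), each ball $D$ in that lemma misses the sample with probability at least $1-4nw\ge1/2$. When it does, it is disjoint from $H_n$. Hence $\mathbb E\,\mu(S_1\setminus H_n)\ge c\min\{1,d\epsilon_n\}$. ∎

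## 6 Alternative Models of Shape and Noise

A closed set $S$ satisfies the *outer $r$-rolling condition* if every point of $\partial S$ lies on the boundary of an open $r$-ball disjoint from $S$. Every $r$-convex set has this property, and the converse fails (Cuevas et al., 2012).

**Corollary 1.** *Theorem 1 also holds for the class of closed sets $S\subset B$ with $\mu(S)\ge1/4$ that satisfy the outer $r$-rolling condition.*

*Proof.* The lower bound is inherited from $\mathcal S_r$. For the upper bound we use two known results.

- If every boundary point of a closed set lies in a closed $r$-ball contained in the set, then the set is a union of closed balls of radius $r/2$ (Nour et al., 2011).
- If every boundary point of a set lies on the boundary of an open ball of a fixed radius contained in the set, then the boundary is Lebesgue null (Awasthi et al., 2021, Lemma 4).

By the first result, $\overline{S^c}$ is a union of closed balls of radius $r/2$. Let $O$ be the union of their interiors, so that $\overline O=\overline{S^c}$. The second result applies to both $S^c$ and $O$. Thus $S$ agrees, up to a null set, with $B\setminus O\in\mathcal S_{r/2}$. Halving $r$ multiplies $\epsilon_n$ by at most $4$. ∎

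Lemma 5 also allows background noise. If a bounded density jumps across the boundary of an $r$-convex level set, that set can be learned with risk $C(\Lambda,\kappa)\epsilon_n$. The same rate holds for labeled data, with no lower bound on the volume.

**Corollary 2.** *Let $X$ be uniform on $B$, let $S\in\mathcal C_r$, and let $Y\in\{0,1\}$ satisfy $\mathbb P(Y\ne\mathbf 1_S(X)\mid X)\le1/4$. Given $n$ independent copies of $(X,Y)$, the minimax value of $\mathbb E\,\mu(\hat S\triangle S)$ lies between $c\epsilon_n$ and $C\epsilon_n$.*

*Proof.* Maximize empirical accuracy over a net. This criterion satisfies condition (12) of Appendix D with $\Lambda=1$ and $\kappa=1/2$, so (5) holds again. For the lower bound, use the sets $S_\omega$ with noiseless labels. Adjacent sample laws are within total variation distance $nw\le1/2$. ∎

By taking complements, this also determines the sample complexity of learning an arbitrary union of $r$-balls under the uniform distribution on $B$.

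## 7 Conclusion

We determined the minimax risk of learning an $r$-convex support, and the worst-case risk of the $r$-convex hull, up to absolute constants. Smoothness of the boundary is not needed for the rate $n^{-2/(d+1)}$. The hull attains this rate but loses a factor of order $d$. It remains open whether an estimator running in time polynomial in $n$ and $d$ can avoid that loss.

## References

- E. Arias-Castro, B. Pateiro-López, A. Rodríguez-Casal. Minimax estimation of the volume of a set under the rolling ball condition. *JASA*, 2019.
- P. Awasthi, N. Frank, M. Mohri. On the existence of the adversarial Bayes classifier (extended version). arXiv:2112.01694, 2021.
- M. Birman, M. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik*, 1967.
- E. Bronshtein. $\epsilon$-entropy of convex sets and functions. *Siberian Math. J.*, 1976.
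- V.-E. Brunel. Methods for estimation of convex sets. *Statistical Science*, 2018.
- A. Cuevas, R. Fraiman, B. Pateiro-López. On statistical properties of sets fulfilling rolling-type conditions. *Adv. Appl. Probab.*, 2012.
- L. Devroye, G. Wise. Detection of abnormal behavior via nonparametric estimation of the support. *SIAM J. Appl. Math.*, 1980.
- R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.
- H. Edelsbrunner, D. Kirkpatrick, R. Seidel. On the shape of a set of points in the plane. *IEEE Trans. Inf. Theory*, 1983.
- B. Efron. The convex hull of a random set of points. *Biometrika*, 1965.
- V. Jog. Reverse Euclidean and Gaussian isoperimetric inequalities for parallel sets with applications. arXiv:2006.09568, 2020.
- A. Klivans, R. O'Donnell, R. Servedio. Learning geometric concepts via Gaussian surface area. *FOCS*, 2008.
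- M. Kneser. Über den Rand von Parallelkörpern. *Math. Nachr.*, 1951.
- G. Kur, Y. Dagan, A. Rakhlin. Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315, 2019.
- M. Ledoux. Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. *Bull. Sci. Math.*, 1994.
- M. Ludwig, C. Schütt, E. Werner. Approximation of the Euclidean ball by polytopes. *Studia Math.*, 2006.
- A. Macbeath. A theorem on non-homogeneous lattices. *Ann. of Math.*, 1952.
- E. Mammen, A. Tsybakov. Asymptotical minimax recovery of sets with smooth boundaries. *Ann. Statist.*, 1995.
- P. Nayar. Reverse isoperimetric inequalities for parallel sets. arXiv:2102.03680, 2021.
- C. Nour, R. Stern, J. Takche. Validity of the union of uniform closed balls conjecture. *J. Convex Anal.*, 2011.
- B. Pateiro-López. *Set estimation under convexity type restrictions.* PhD thesis, Universidade de Santiago de Compostela, 2008.
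- J. Perkal. Sur les ensembles $\epsilon$-convexes. *Colloq. Math.*, 1956.
- W. Polonik. Measuring mass concentrations and estimating density contour clusters: an excess mass approach. *Ann. Statist.*, 1995.
- A. Rodríguez-Casal. Set estimation under convexity type assumptions. *Ann. Inst. H. Poincaré Probab. Statist.*, 2007.
- A. Rodríguez-Casal, P. Saavedra-Nieves. Minimax Hausdorff estimation of density level sets. arXiv:1905.02897, 2019.
- L. Stachó. On the volume function of parallel sets. *Acta Sci. Math.*, 1976.
- G. Walther. Granulometric smoothing. *Ann. Statist.*, 1997.

## A Proofs of Lemmas 1 and 2

### A.1 Proof of Lemma 1

Put $\theta=s/b$, and first suppose $A=\{z_1,\dots,z_m\}$. Let $V_i$ be the set of points whose nearest point in $A$ is $z_i$, with ties going to the smallest index. For $x\in V_i$, define $Tx=z_i+\theta(x-z_i)$. Then
$$\|Tx-z_j\|\ge\|x-z_j\|-\|x-Tx\|\ge\|x-z_i\|-\|x-Tx\|=\|Tx-z_i\|,$$
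and the second inequality is strict for $j<i$. So $T$ maps each $V_i$ into itself. The sets $T(E\cap V_i)$ are thus disjoint, and $\mu(TE)=\theta^d\mu(E)$. For $x\in E$ we have $g(Tx)=\theta g(x)<s$ and $\|Tx-x\|<b-s$. This proves the finite case.

In general, take finite sets $A_m$ increasing to a dense subset of $A$. Their distance functions $g_m$ decrease pointwise to $g$. Apply the finite case to $E\cap\{g_m<b\}$, note that $\{g_m<s\}\subset\{g<s\}$, and let $m\to\infty$. ∎

### A.2 Proof of Lemma 2

Fix a smooth $\psi:\mathbb R\to[0,2a]$ with $0\le\psi'\le1$ and $|\psi''|\le C/a$, such that $\psi=0$ on $(-\infty,r-a]$ and $\psi'=1$ on $[r-a/2,r]$. Let $I=\psi([r-a/2,r])$.

Fix a smooth radial $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $B^+$ and vanishes outside $(1+2/d)B$, with $\|\nabla\chi\|\le Cd$ and $\|\nabla^2\chi\|_F\le Cd^2$. Its support has volume at most $e^2$.

Let $g=g_S$, and let $G$ be the convolution of $g$ with a smooth probability density supported in $U(0,\eta)$. Then $|G-g|\le\eta$ and $\|\nabla G\|\le1$. Define
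$$F_S=\chi\cdot\psi(G).$$

**Showing (3).** The first two bounds are immediate, since $ad\le1$. For the third, write
$$\nabla^2F_S=\chi\psi'(G)\nabla^2G+R,\qquad\|R\|_F\le C(1/a+d+ad^2)\le C/a,$$
where $R$ vanishes outside the support of $\chi$.

If $\psi'(G(x))\ne0$, then $G(x)>r-a\ge r/2$, so $g>r/4$ on $U(x,2\eta)$. On that ball, $y\mapsto\|y-z\|-2\|y\|^2/r$ is concave for every $z\in Z(S)$, and so is the infimum of these functions. Hence $\nabla^2G(x)\preceq(4/r)\mathrm{Id}$. The Frobenius norm of a positive semidefinite matrix is at most its trace, so
$$\|\nabla^2G(x)\|_F\le\|(4/r)\mathrm{Id}\|_F+\|(4/r)\mathrm{Id}-\nabla^2G(x)\|_F\le8/a-\Delta G(x).$$
Integration by parts now gives
$$\int\chi\psi'(G)\|\nabla^2G\|_F\,d\mu\le\frac{8e^2}a+\int\big\langle\nabla(\chi\psi'(G)),\nabla G\big\rangle\,d\mu\le\frac Ca.$$

**Showing (4).** Let $g'=g_{S'}$ and $E=S'\setminus S$. Then $E\subset B$, and $g<r\le g'$ on $E$. Fix $s\in[r-a/2,r)$. A point at distance less than $r-s$ from $E$ lies in $B^+$ and has $g'>s$. Since $(s/r)^d\ge1/2$, Lemma 1 gives
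$$\mu(B^+\cap\{g<s<g'\})\ge\tfrac12\mu(S'\setminus S).$$
On the set on the left, $\psi(g)\le\psi(s)\le\psi(g')$. Integrating over $\psi(s)\in J$ yields
$$\int_{B^+}\big([\psi(g')]_J-[\psi(g)]_J\big)_+\,d\mu\ge\tfrac12|J|\,\mu(S'\setminus S).$$
Add the same inequality with $S$ and $S'$ exchanged. Finally, $|F_S-\psi(g)|\le\eta$ on $B^+$, the same holds for $S'$, and $\mu(B^+)\le e$. Since $4e<11$, (4) follows. ∎

## B Proof of Lemma 3

### B.1 Approximation on a Cube

In this subsection, integrals are with respect to the uniform probability measure on $[0,1]^d$, and functions $u$ are smooth on the closed cube. Changing one coordinate at a time gives the Poincaré inequality
$$\int\Big|u-\int u\Big|\le\sum_i\int|\partial_iu|\le\sqrt d\int\|\nabla u\|.\tag{7}$$
The next lemma shows that $C^d$ bits buy a factor $d^{-1/2}$ in accuracy for each derivative.

**Lemma 7.** *Let*
$$\mathcal V_1=\Big\{u:\int u=0,\ \int\|\nabla u\|\le1\Big\},\qquad\mathcal V_2=\Big\{u:\int u=0,\ \int\nabla u=0,\ \int\|\nabla^2u\|_F\le1\Big\}.$$
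*In $L^1$, the set $\mathcal V_1$ is covered by $\exp(C^d)$ balls of radius $15/\sqrt d$, and $\mathcal V_2$ is covered by $\exp(C^d)$ balls of radius $C/d$.*

*Proof.* **Covering $\mathcal V_1$.** Put $h=d^{-1/2}$. Let $(\phi_k)_{k\in\mathbb Z_{\ge0}^d}$ be the orthonormal cosine basis, with $\phi_k\propto\prod_i\cos(\pi k_ix_i)$ and $|\phi_k|\le2^{d/2}$. Let $\Pi$ be the orthogonal projection onto the span of those $\phi_k$ with $\|k\|^2\le d$. Such $k$ satisfy $\sum_ik_i\le d$, so $\Pi$ has rank at most $\binom{2d}d\le4^d$.

Extend functions to $\mathbb R^d/(2\mathbb Z)^d$ by even reflection. Let $X$ be uniform on this torus, and let $\xi\sim N(0,\mathrm{Id}/d)$ be independent of $X$. For $v\in L^2$,
$$\mathbb E\big(v(X+\xi)-v(X)\big)^2=2\sum_k\big(1-e^{-\pi^2\|k\|^2/(2d)}\big)\langle v,\phi_k\rangle^2\ge\|v-\Pi v\|_2^2.$$
Fix $u\in\mathcal V_1$, and put $v_y=\mathbf 1\{u>y\}$ and $q(y)=\|v_y-\Pi v_y\|_2^2$. Integrating over $y$ gives
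$$\int_{\mathbb R}q(y)\,dy\le\mathbb E|u(X+\xi)-u(X)|\le\int_0^1\mathbb E|\langle\nabla u(X+s\xi),\xi\rangle|\,ds\le h.\tag{8}$$
The last step uses that $X+s\xi$ is uniform and independent of $\xi$.

We first remove the tails of $u$. If a set $E$ has measure $p\le8^{-d}/2$, then $\|\Pi\mathbf 1_E\|_2^2\le8^dp^2\le p/2$. Hence $p\le2\|\mathbf 1_E-\Pi\mathbf 1_E\|_2^2$. Let $T=2\cdot8^d\sqrt d$. By (7) and Markov's inequality, this applies to $\{u>y\}$ for $y\ge T$ and to $\{u\le y\}$ for $y\le-T$. Since $\Pi$ preserves constants, (8) shows that truncating $u$ to $[-T,T]$ changes it by at most $2h$ in $L^1$.

Divide $[-T,T]$ into $4d\,8^d$ intervals of length $h$. In the $i$th interval, choose an interior point $y_i$ at which $q$ is at most its average over that interval. The truncation of $u$ is within $h$ of $-T+h\sum_iv_{y_i}$ everywhere.

Let $\gamma=\sqrt{h/T}$. Fix a $\gamma$-net of the $L^2$ unit ball in the range of $\Pi$, of size at most $(3/\gamma)^{4^d}$. Choose $p_i$ in this net within $\gamma$ of $\Pi v_{y_i}$. Then
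$$\big\|v_{y_i}-\mathbf 1\{p_i>1/2\}\big\|_1\le4\|v_{y_i}-p_i\|_2^2\le4q(y_i)+4\gamma^2.$$
By (8), the $L^1$ distance from $u$ to $-T+h\sum_i\mathbf 1\{p_i>1/2\}$ is at most
$$2h+h+4h+8T\gamma^2=15h.$$
There are at most $\exp(C^d)$ sequences $(p_i)$.

**Covering $\mathcal V_2$.** For $u\in\mathcal V_2$ and $\sigma\in\{\pm1\}^d$, let
$$u_\sigma=\langle\nabla u,\sigma\rangle,\qquad n_\sigma=1+\Big\lfloor\int\|(\nabla^2u)\sigma\|\Big\rfloor.$$
Then $u_\sigma/n_\sigma\in\mathcal V_1$ and $n_\sigma\le1+\sqrt d$. For uniform $\sigma$ and any matrix $A$ we have $\mathbb E_\sigma\|A\sigma\|\le\|A\|_F$, so $\mathbb E_\sigma n_\sigma\le2$.

Label $u$ by recording, for every $\sigma$, the integer $n_\sigma$ and a ball of the first cover that contains $u_\sigma/n_\sigma$. There are at most $\exp(C^d)$ labels. If $u$ and $u'$ have the same label, Khintchine's inequality gives
$$\int\|\nabla(u-u')\|\le\sqrt2\,\mathbb E_\sigma\|u_\sigma-u'_\sigma\|_1\le90h.$$
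Fix one representative $u'$ for each label. Then $(u-u')/(90h)\in\mathcal V_1$, and a second use of the first cover determines $u$ to within $1350h^2=1350/d$. ∎

### B.2 Main Argument

We describe each $F$ by a binary string, and a class will consist of the functions with the same string. The string records affine approximations on a dyadic tree, in the manner of Birman and Solomyak (1967), but only near one level of $F$.

**Choosing the level.** Let $\nu$ be the image under $F$ of the measure $(a\|\nabla^2F\|_F+3^{-d}\mathbf 1_{3B})\,d\mu$. Its total mass is at most $K+1$. Since $|I|=a/2$, the weak-type Hardy–Littlewood maximal inequality on the line gives a point $s\in I$ with
$$\nu([s-y,s+y])\le C\min\{1,y/a\}\quad\text{for all }y>0.\tag{9}$$
Divide $I$ into $\lceil1/(d\delta)\rceil$ equal closed intervals, and let $J$ be one that contains $s$. Then
$$\frac a4\min\{1,d\delta\}\le|J|\le\delta r.\tag{10}$$

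**Active cubes.** For $j=0,\dots,k$, consider nested grids of closed cubes with side $L_j=2^{-j}r/\sqrt d$. A cube $Q$ of generation $j$ has diameter $2^{-j}r$. The unit ball has Lebesgue measure at most $(5/\sqrt d)^d$, so $\mu(Q)\ge(2^{-j}r/5)^d$.

Call $Q$ *active* if $Q$ meets $B^+$ and $F(Q)$ meets $J$. Parents of active cubes are active. On an inactive cube that meets $B^+$, $F$ stays on one side of $J$, so $[F]_J$ is constant. Put $b=3^{-d}/a$ and
$$m(Q)=1+\big\lfloor b^{-1}\operatorname{avg}_Q\|\nabla^2F\|_F\big\rfloor.$$
An active cube of generation $j$ lies in $3B$, and $|F-s|\le C2^{-j}r$ on it. Let $\mathcal A_j$ be the set of these cubes. By (9),
$$\sum_{Q\in\mathcal A_j}m(Q)\mu(Q)\le C\,3^d\min\{1,2^{-j}d\}.\tag{11}$$
In particular, $\sum_{Q\in\mathcal A_j}m(Q)\le C^dr^{-d}2^{j(d-1)}$.

**Affine parts.** Write the points of a cube $Q$ of side $L$ as $x_Q+Lz$ with $z\in[-\frac12,\frac12]^d$. Let $\ell_Q=\beta_0+\sum_i\beta_iz_i$, where
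$$\beta_0=\operatorname{avg}_QF,\qquad\beta_i=L\operatorname{avg}_Q\partial_iF.$$
Round each coefficient to a nearest multiple of $bL^2/d^2$, and call the result $\tilde\ell_Q$. Then $|\ell_Q-\tilde\ell_Q|\le bL^2/d$ on $Q$.

In generation $0$, the rounding unit is $3^{-d}r/d^2$. By (3), each rounded coefficient has at most $C^d$ possible values. Now suppose $Q$ has parent $P$. Two applications of (7) give
$$\operatorname{avg}_P|\partial_i(F-\ell_P)|\le2\sqrt d\,Lb\,m(P),\qquad\operatorname{avg}_P|F-\ell_P|\le4d^{3/2}L^2b\,m(P).$$
The corresponding averages over $Q$ are at most $2^d$ times larger. So, in the coordinates of $Q$, the coefficients of $\ell_Q-\tilde\ell_P$ are at most $C^dbL^2m(P)$ in absolute value. Given $\tilde\ell_P$ and $m(P)$, each coefficient of $\tilde\ell_Q$ therefore has at most $C^dm(P)$ possible values.

**The string.** First record $J$, using at most $1/\delta$ bits. Then visit, in a fixed order, the cubes of generation $0$ that meet $B^+$. There are at most $(15/r)^d$ of them. Continue generation by generation, up to generation $k$, with those children of active cubes that meet $B^+$. For each visited cube $Q$, record:

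- whether $Q$ is active and, if it is not, on which side of $J$ the values of $F$ lie;
- if $Q$ is active, the integer $m(Q)$ in unary and the coefficients of $\tilde\ell_Q$;
- if $Q\in\mathcal A_k$, a ball from the cover of $\mathcal V_2$ in Lemma 7 that contains $(F-\ell_Q)/(bL_k^2m(Q))$, viewed as a function on the unit cube.

The last function belongs to $\mathcal V_2$ by the definitions of $\ell_Q$ and $m(Q)$. The string can be decoded sequentially. Charge the status and coefficients of each child to its parent. By (11) and $d\ge2$, the total length is at most
$$\frac1\delta+C^dr^{-d}+C^d\sum_{j=0}^k\sum_{Q\in\mathcal A_j}m(Q)\le C^dr^{-d}\delta^{-(d-1)}.$$
This bounds the number of classes.

**The error.** Suppose $F$ and $F'$ have the same string. Then $[F]_J=[F']_J$ on $B^+$ outside the cubes of $\mathcal A_k$. On each of those cubes, Lemma 7 and the rounding bound give
$$\operatorname{avg}_Q|F-F'|\le CbL_k^2m(Q)/d.$$
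Since $bL_k^2/d=3^{-d}\delta^2a$, inequalities (11) and (10) yield
$$\int_{B^+}\big|[F]_J-[F']_J\big|\,d\mu\le C\delta^2a\min\{1,d\delta\}\le C\delta^2|J|.\qquad∎$$

## C Proof of Lemma 4

Put $h=tr$ and $O=U(0,2r)$. Both $O$ and the complement of $B$ are unions of open $r$-balls. Removing translates of $O$ from $B$ therefore leaves an $r$-convex set. We first study small balls that protrude from one such hole, and then place many holes.

**One protruding ball.** For a unit vector $u$, let $D_u=U((r+h)u,r)$ and $W_u=D_u\setminus O$. If $x=(r+h)u+z\in W_u$, then $\|x\|\ge2r$ and $\|z\|<r$ give
$$r-\langle z,u\rangle\le\frac{4rh+h^2}{2(r+h)}\le2h.$$
So $W_u$ lies in a cap of $D_u$ of depth $2h$. This cap lies in an ellipsoid with semi-axes $2tr,2\sqrt t\,r,\dots,2\sqrt t\,r$. Hence $w_0:=\mu(W_u)\le w$.

For $0\le y<h$, the ball $D_u$ meets the sphere of radius $2r+y$ about the origin in a cap of angular radius $\theta(y)<\pi/2$, where
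$$1-\cos\theta(y)=\frac{(h-y)(2r+y-h)}{2(2r+y)(r+h)}.$$
The right side decreases in $y$, and it is at least $1-y/h$ times its value at $0$. As $1-\cos$ is convex on $[0,\pi/2]$, it follows that $\theta(y)\ge(1-y/h)\theta(0)$.

Let $p(y)$ be the fraction of the sphere covered by this cap. It is proportional to $\int_0^{\theta(y)}\sin^{d-2}\alpha\,d\alpha$. Concavity of the sine gives
$$(1-y/h)^{d-1}p(0)\le p(y)\le p(0).$$
Therefore
$$w_0=\int_0^hp(y)\,d\,(2r+y)^{d-1}\,dy\ge\frac t2\,p(0)\,\mu(O).$$

**Many protruding balls.** Let $m_0=\lfloor\min\{1/p(0),\mu(O)/w_0\}\rfloor\ge1$, and draw independent uniform directions $u_1,\dots,u_{m_0}$. A point at radius $2r+y$ lies in exactly one $D_{u_i}$ with probability
$$m_0p(y)(1-p(y))^{m_0-1}\ge m_0p(y)/e.$$
Let $P_0$ be the set of points outside $O$ that lie in exactly one $D_{u_i}$, and let $\Gamma_0=O\cup\bigcup_iD_{u_i}$. For some choice of directions,
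$$\mu(P_0)\ge\frac{m_0w_0}e\ge\frac t{4e}\mu(O),\qquad\mu(\Gamma_0)\le2\mu(O).$$

**Placing the holes.** Let $\Gamma$ and $P$ be measurable sets with $O\subset\Gamma\subset U(0,2r+h)$, $\mu(\Gamma)\le2\mu(O)$, $P\subset\Gamma\setminus O$ and $\mu(P)>0$. We claim that there is a finite set $\Xi$ of centers such that:

1. the copies $\Gamma+z$, $z\in\Xi$, cover at most $3/4$ of $B$;
2. the points of $B$ that lie in some $P+z$ and in no other copy of $\Gamma$ have volume at least $c\,\mu(P)/\mu(O)$.

Let $\Xi$ be a Poisson process with intensity measure $\mu/(20\mu(O))$ on $\{2r+h\le\|z\|\le1+2r+h\}$. Each copy lies in an open ball that misses the origin, so it covers at most half of $B$. The expected number of copies containing a given point is at most $1/10$. By Markov's inequality, for each $x$ the following event has probability at least $1-\frac1{10}-\frac4{10}=\frac12$: the copies miss $x$ and cover at most $1/4$ of $B$.

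Let $Y$ be the volume of the set of $x\in B$ that lie in some $P+z$ while the remaining copies satisfy this event. The Mecke formula for Poisson processes gives
$$\mathbb EY\ge\frac1{40\mu(O)}\int_P\mu\{x\in B:\|x-v\|\ge2r+h\}\,d\mu(v).$$
If $v\in P$, $\langle x,v\rangle\le0$ and $\|x\|\ge1/2$, then $\|x-v\|^2\ge4r^2+1/4\ge(2r+h)^2$. So the integrand is at least $(1-2^{-d})/2\ge3/8$. A realization with $Y\ge\mathbb EY>0$ satisfies property 2. It also satisfies property 1, because one copy covers at most $1/2$ of $B$ and the rest cover at most $1/4$.

**Conclusion.** For (a), apply the claim to $(\Gamma_0,P_0)$. Take $S_0=B\setminus\bigcup_{z\in\Xi}(O+z)$, and let the $D_j$ be all the balls $D_{u_i}+z$. Each meets $S_0$ within a translate of $W_{u_i}$. The other two assertions are properties 1 and 2.

For (b), apply the claim to
$$\Gamma=U\big(0,\min\{2r+h,\,2^{1/d}\cdot2r\}\big),\qquad P=\Gamma\setminus O.$$
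Here $\mu(P)/\mu(O)\ge\min\{1,dt/2\}$. Let $S_1=B\setminus\bigcup_{z\in\Xi}(O+z)$. A point $x\in P+z$ as in property 2 belongs to $S_1$. It lies in $D_u+z$ for $u=(x-z)/\|x-z\|$, and this ball meets $S_1$ in volume at most $w$. ∎

## D Proof of Lemma 5

Write $\rho(G)=\mu(G\triangle S)$. Let $\Delta(G)$ be the value of the empirical criterion at $G$ minus its value at $S$. It is an average of $n$ i.i.d. variables $\zeta_i$, each ranging over an interval of length at most $2$, with
$$-\Lambda\rho(G)\le\mathbb E\zeta_i\le-\kappa\rho(G),\qquad\operatorname{Var}\zeta_i\le\Lambda\rho(G).\tag{12}$$
Indeed, $\mathbb E\zeta_i=-\int_{G\triangle S}|f-\lambda|\,d\mu$.

Fix $x>0$ and put $x'=x+\log|\mathcal N|$. By Bernstein's inequality and a union bound, with probability at least $1-2e^{-x}$, every $G\in\mathcal N$ satisfies
$$|\Delta(G)-\mathbb E\Delta(G)|\le\sqrt{\frac{2\Lambda\rho(G)x'}n}+\frac{2x'}n\le\frac\kappa2\rho(G)+\frac{3\Lambda x'}{\kappa n}.$$
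Let $G_0$ minimize $\rho$ over $\mathcal N$. On this event, $\Delta(\hat S)\ge\Delta(G_0)$ implies
$$\rho(\hat S)\le\frac{3\Lambda}\kappa\rho(G_0)+\frac{12\Lambda x'}{\kappa^2n}.$$
Integrating this tail bound proves the lemma. ∎
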